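# How many baskets identify a theme dictionary?

Claude

*Autonomous unpublished manuscript*

**Summary.** In the theme dictionary model, a basket is the sum of independently selected hidden groups of items, called themes. Deng, Geng and Liu proved that the joint distribution of all $p$ item counts determines the themes and their probabilities. We strengthen this theorem for dictionaries in which each item occurs in at most $d$ themes. First, the margins on $\lfloor\log_2d\rfloor+2$ items already identify the dictionary, and this number cannot be lowered. Second, suppose that the themes are sets and that their probabilities lie in $[\eta,1-\eta]$ for a fixed $\eta\in(0,1/4]$. Then the minimax number of baskets for recovering the dictionary is $d^{\{1+o(1)\}\log_2d}\log p$, as $d\to\infty$ with $p\geq d^3$. If a theme may contain up to $m$ copies of an item, with $m$ fixed, the minimax number for estimating all probabilities to a sufficiently small accuracy $\varepsilon$ is $d^{\{1+o(1)\}m\log_{m+1}d}\varepsilon^{-2}\log p$ under the same conditions. These rates are attained by matching cumulants.

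*Keywords*: Cumulants; Identifiability; Market basket analysis; Minimax sample size; Theme dictionary model

## 1. Introduction

Shopping records, sentences and prescriptions can all be viewed as baskets of items, and a common aim is to find the groups of items that enter a basket together. In the *theme dictionary model* (TDM) of Deng *et al.* (2014), these groups are selected independently and only the total count of each item is recorded. Different dictionaries can then produce very similar data. In Table 1, every pair of items has the same joint distribution under the two dictionaries, although they have no theme in common.

**Table 1.** Two dictionaries with equal two-item margins (every theme has probability 1/2)

| Dictionary | Themes | Themes seen when $C$ is ignored |
|---|---|---|
| $\mathcal D$ | $AB,\ AC,\ BC$ | $A,\ B,\ AB$ |
| $\mathcal D'$ | $A,\ B,\ C,\ ABC$ | $A,\ B,\ AB$ |

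Theorem 1 of Deng *et al.* (2014) states that the full distribution always separates two dictionaries. Its proof works outwards from the empty basket, whose probability can be exponentially small in the number of themes. It leaves open how much of the distribution is needed and how many baskets must be observed. We answer the first question exactly. For the second, we obtain the leading constant in the exponent when the themes are sets with probabilities bounded away from 0 and 1. For bounded multiplicities we obtain this constant for estimation to high accuracy, and to within a factor of 2 for recovery of the dictionary. We know of no earlier finite-sample guarantee for the TDM with arbitrary overlaps.

Identifiability has been established for several neighbouring models. These include a latent class TDM (Fang and Ying, 2020), linear mixtures of finite alphabet sources (Behr and Munk, 2017) and Boolean factor models (Lin and Xu, 2026). Sample size bounds are available for overcomplete independent component analysis (Anandkumar *et al.*, 2014) and noisy-or networks (Arora *et al.*, 2017). They require incoherence or randomness conditions on the loadings, which we do not impose on the themes.

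The closest methods come from population recovery, where a function supported on $N$ binary vectors is reconstructed from noisy information. Partial identification (Wigderson and Yehudayoff, 2016) recovers such a function from low-order margins while amplifying errors by $N^{O(\log N)}$. Lee *et al.* (2026) use a bound of the same order. Lovett and Zhang (2015) obtained a bound that depends on the dimension, and De *et al.* (2016) gave a polynomial algorithm under independent bit flips. We borrow from the first of these papers and from Lovett and Zhang. Three further difficulties arise in the TDM:

(a) a loss of $N^{O(\log N)}$ would change the constant that we seek;

(b) cumulants depend non-linearly, and not injectively, on the theme probabilities;

(c) a lower bound must use noise that the dictionary itself produces.

Section 2 defines the model and treats margins. Section 3 proves stable identifiability and constructs an estimator, Section 4 gives the lower bounds, and Section 5 describes what remains open. All proofs are in Appendix A.

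## 2. Theme dictionary model and its margins

A *theme* is a non-zero vector $\alpha\in\{0,1,2,\ldots\}^p$, where $\alpha_i$ is the number of copies of item $i$. A *dictionary* is a finite set $\mathcal D$ of themes with probabilities $\theta_\alpha\in(0,1)$. We put $\theta_\alpha=0$ for $\alpha\notin\mathcal D$, so that $\boldsymbol\theta$ also specifies $\mathcal D$. An observed basket is

$$X=\sum_{\alpha\in\mathcal D}I_\alpha\,\alpha,\qquad I_\alpha\sim\text{Bernoulli}(\theta_\alpha)\ \text{independently}.$$

The value $\theta_\alpha=1$ must be excluded, in the original theorem as well as here, because it makes $\{A,B\}$ and $\{AB\}$ indistinguishable. The *margin* on a set $S$ of items is the distribution of $(X_i)_{i\in S}$. For an integer $d\geq1$, write

$$s=\lfloor\log_2d\rfloor+2 .$$

*Theorem 1.* Suppose that each item occurs in at most $d$ themes of $(\mathcal D,\boldsymbol\theta)$, and let $(\mathcal D',\boldsymbol\theta')$ be any dictionary. If their margins agree on every set of at most $s$ items, then $\mathcal D=\mathcal D'$ and $\boldsymbol\theta=\boldsymbol\theta'$. For every $d\geq1$ and $p\geq s$, this statement is false with $s-1$ in place of $s$.

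Every dictionary satisfies the assumption for some $d$, so theorem 1 contains the theorem of Deng *et al.* (2014). For example, if no item belongs to more than 1000 themes, margins on 11 items suffice, however long the themes are.

## 3. Estimating the dictionary from cumulants

### 3.1. Stable identifiability

Fix an integer $m\geq1$ and $\eta\in(0,1/4]$. Let $\Theta=\Theta(p,d,m,\eta)$ be the class of dictionaries in which

(a) each item occurs in at most $d$ themes,

(b) no theme contains more than $m$ copies of an item, and

(c) $\eta\leq\theta_\alpha\leq1-\eta$ for all $\alpha\in\mathcal D$.

When $m=1$ the themes are sets. In this case we also consider the larger class $\Theta^+$, in which (c) is relaxed to $0<\theta_\alpha\leq1-\eta$. Put

$$k=m\log_{m+1}d,\qquad \omega=\sqrt{\log d\,\log\log d},$$

so that $\omega=o(k)$ as $d\to\infty$. Throughout, $C$, $c$ and $d_0$ are positive constants that depend only on $m$ and $\eta$. Their values may change between occurrences.

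For a multi-index $\nu$, let $|\nu|=\sum_i\nu_i$. Let $\kappa_\nu(\boldsymbol\theta)$ be the joint cumulant in which $X_i$ appears $\nu_i$ times, and let $b_j(x)$ be the $j$th cumulant of Bernoulli$(x)$. By independence,

$$\kappa_\nu(\boldsymbol\theta)=\sum_{\alpha\in\mathcal D}b_{|\nu|}(\theta_\alpha)\,\alpha^\nu,\qquad \alpha^\nu=\prod_i\alpha_i^{\nu_i}. \tag{1}$$

Let $\mathcal N_K$ be the set of $\nu$ with $1\leq|\nu|\leq K$ and at most $s$ non-zero entries.

*Theorem 2.* For each $d\geq d_0$ there is an integer $K\leq k+C\omega$ such that, for all $p$ and all $\boldsymbol\theta,\boldsymbol\theta'\in\Theta$,

$$\|\boldsymbol\theta-\boldsymbol\theta'\|_\infty\leq d^{C\omega}\max_{\nu\in\mathcal N_K}|\kappa_\nu(\boldsymbol\theta)-\kappa_\nu(\boldsymbol\theta')| .$$

If $m=1$, the same holds on $\Theta^+$.

Each additional cumulant order multiplies the worst-case sampling variance by about $d$. It is therefore important both that the order is $\{1+o(1)\}k$ and that the factor in front is only $d^{o(k)}$.

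### 3.2. Minimum distance estimator

Given $n$ independent baskets, let $\hat\kappa_\nu$ be the cumulants of their empirical distribution. With $K$ as in theorem 2, define

$$\hat{\boldsymbol\theta}\in\arg\min_{\boldsymbol\theta\in\Theta}\ \max_{\nu\in\mathcal N_K}|\hat\kappa_\nu-\kappa_\nu(\boldsymbol\theta)|,$$

and let $\hat{\mathcal D}$ be its support. The minimum is attained because $\Theta$ is compact.

*Theorem 3.* Let $d\geq d_0$, $0<\varepsilon\leq1$ and $0<\gamma\leq1/3$. If

$$n\geq d^{\,k+C\omega}\,\varepsilon^{-2}\log(p/\gamma),$$

then, for every $\boldsymbol\theta\in\Theta$, we have $\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|_\infty\leq\varepsilon$ with probability at least $1-\gamma$. For $\varepsilon<\eta$, this event implies $\hat{\mathcal D}=\mathcal D$. If $m=1$, the error bound also holds with $\Theta^+$ in place of $\Theta$, both in the estimator and in the guarantee.

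## 4. Minimax lower bounds

The hard dictionaries have two parts. A few core items carry one of two configurations whose low-order cumulants agree, or nearly agree, as in Table 1. Each core item is also paired with many auxiliary items. These pairs add binomial noise to the core counts, even after the auxiliary counts have been seen.

*Theorem 4.* Let $d\geq d_0$ and $p\geq d^3$.

(a) Let $0<\varepsilon\leq1/12$ if $m=1$, and $0<\varepsilon\leq d^{-k}$ if $m\geq2$. Any estimator that has sup-norm error at most $\varepsilon$ with probability at least $2/3$ throughout $\Theta$ requires
$$n\geq d^{\,k-C\omega}\,\varepsilon^{-2}\log p .$$

(b) Any estimator that returns $\mathcal D$ with probability at least $2/3$ throughout $\Theta$ requires $n\geq d^{\,k-C\omega}\log p$ if $m=1$, and $n\geq d^{\,k/2-C\omega}\log p$ if $m\geq2$.

Combining theorems 3 and 4 gives our main conclusion.

*Corollary 1.* Fix $m$ and $\eta$, and let $d\to\infty$ with $p\geq d^3$. For $\varepsilon$ as in theorem 4(a), the minimax sample size for accuracy $\varepsilon$ on $\Theta$ is

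$$d^{\{1+o(1)\}\,m\log_{m+1}d}\ \varepsilon^{-2}\log p .$$

For $m=1$, the minimax sample size for recovering the dictionary on $\Theta$ is $d^{\{1+o(1)\}\log_2d}\log p$.

## 5. Discussion

On the class $\Theta$, the difficulty of identifying a dictionary is governed by the number $d$ of themes that share an item. The number of items enters only through $\log p$, and no separate bound on theme length or dictionary size is needed. The dependence on $d$ is far below exponential, but no method can make it polynomial. This is a worst-case statement. The hard examples have large baskets, and dictionaries that produce small baskets can be much easier.

For $m\geq2$, we have located the exponent for exact recovery only between $k/2$ and $k$, up to lower-order terms. We have not studied $m$ growing with $d$. The estimator of Section 3.2 is not claimed to be computationally efficient. Finally, the results concern item counts, as in the original model, and do not cover data reduced to presence or absence.

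## Appendix A

### A.1. Proof of theorem 1

We first show that a margin determines the list of pairs (restricted theme, probability), with repetitions, over the themes whose restriction is non-zero.

After division by its constant term, the generating function of the margin is $\prod_l(1+\xi_lz^{\beta_l})$. Here the $\beta_l$ are the restricted themes and the $\xi_l>0$ are their odds. Given two lists with the same product, choose a positive integer vector $g$ such that $\beta\mapsto\langle g,\beta\rangle$ is injective on the vectors in the two lists. Substituting $z_i=t^{g_i}$ gives a product $\prod_l(1+\xi_lt^{r_l})$. Its roots of smallest positive argument are the points $\xi_l^{-1/r}e^{\mathrm i\pi/r}$ with $r_l=r:=\max_lr_l$, counted with multiplicity. They identify all factors of degree $r$. Cancelling these factors and repeating shows that the lists agree.

Next we use a standard fact about null designs (Frankl and Pach, 1983; Kahle, 2010). If distinct finite sets $A,A'$ of vectors have the same projections, with multiplicity, on every set of at most $t$ coordinates, then $|A\setminus A'|\geq2^t$. To prove it, delete the common vectors. The case $t=0$ follows from $|A|=|A'|$. For $t\geq1$, choose a coordinate that takes at least two values on $A\cup A'$. The two corresponding slices each satisfy the hypothesis with $t-1$, and induction applies.

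Now suppose that $\boldsymbol\theta\neq\boldsymbol\theta'$. For some item $i$ and some $x\in(0,1)$, the sets

$$A=\{\alpha\in\mathcal D:\alpha_i>0,\ \theta_\alpha=x\},\qquad A'=\{\alpha\in\mathcal D':\alpha_i>0,\ \theta'_\alpha=x\}$$

differ. The margins on $S\cup\{i\}$ show that they have the same projections on every $S$ with $|S|\leq s-1$. Hence $d\geq|A|\geq2^{s-1}>d$, a contradiction.

For sharpness, take $s$ items. Let $\mathcal D$ consist of their non-empty even subsets and $\mathcal D'$ of their odd subsets, all with probability $1/2$. Each of these items occurs in $2^{s-2}\leq d$ themes of either dictionary. After any one of them is deleted, both dictionaries list each non-empty subset of the other $s-1$ exactly once. Thus all margins on at most $s-1$ items agree. $\square$

### A.2. Proof of theorem 2

The first lemma separates themes that point in different directions.

*Lemma 1.* Let $N\geq2$, and let $G$ be a real function on a set $Y$ of at most $N$ points of $\bigcup_{r=1}^m\{0,1/r,\ldots,m/r\}^q$. Put $c_\nu=\sum_yG(y)y^\nu$. There is a $\nu$ with at most $\log_2N$ non-zero entries such that

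$$|\nu|\leq m\log_{m+1}N+m^2-1,\qquad |c_\nu|\geq N^{-C\sqrt{\log N}}\|G\|_\infty .$$

Step 1 of the proof adapts partial identification (Wigderson and Yehudayoff, 2016). Step 2 is a version of the bound of Lovett and Zhang (2015). Step 3 makes the footprint bound of coding theory (Geil and Høholdt, 2000) quantitative.

*Proof.* Assume $G\neq0$. All coordinates take values in a set $W$ of size at most $h=m(m+1)$. A *cylinder* is a subset $Z\subseteq W^q$ obtained by fixing some coordinates. Write $G(Z)=\sum_{y\in Z\cap Y}G(y)$.

*Step 1: a cylinder with a large sum.* Let $\tau=\exp\sqrt{\log N}$. Start with $Z=W^q$ and a point $y$ that maximizes $|G|$. Repeatedly use the first applicable rule below.

(a) If a fraction at least $1/\tau$ of $Z\cap Y$ differs from $y$ in some coordinate $i$, fix that coordinate at $y_i$.

(b) If $|G(Z)|\geq|G(y)|/2$, stop.

(c) Otherwise, some $y'\neq y$ in $Z\cap Y$ has $|G(y')|\geq|G(y)|/(2N)$. Choose $i$ with $y_i'\neq y_i$, fix coordinate $i$ at $y_i'$, and replace $y$ by $y'$.

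The current point always lies in $Z\cap Y$. Rule (a) multiplies $|Z\cap Y|$ by at most $1-1/\tau$, so it is used at most $\tau\log N$ times. Rule (c) multiplies it by less than $1/\tau$, so it is used at most $\sqrt{\log N}$ times. The final cylinder therefore fixes $g\leq2\tau\log N$ coordinates, and

$$|G(Z)|\geq\tfrac12(2N)^{-\sqrt{\log N}}\|G\|_\infty .$$

*Step 2: a large moment of order $O(\log N)$.* We claim that, if $F$ has fewer than $2^{t+1}$ non-zero values on $W^g$, then

$$\|F\|_1\leq(1+2hg)^t\max|F(Z')|, \tag{2}$$

where the maximum is over cylinders that fix at most $t$ coordinates. This is clear if $g=0$ or $t=0$. Otherwise, split $F$ into slices $F_w$, $w\in W$, along the last coordinate, and let $F_{w_0}$ have the largest support. Every other slice has fewer than $2^t$ non-zero values, and

$$\|F\|_1\leq\Big\|\sum_wF_w\Big\|_1+2\sum_{w\neq w_0}\|F_w\|_1 .$$

Induction on $g$ gives (2), since $x^t+2hx^{t-1}\leq(x+2h)^t$ for $x=1+2h(g-1)$.

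Apply (2), with $t=\lfloor\log_2N\rfloor$, to the marginal sum $F$ of $G$ on the $g$ coordinates from step 1. As $\|F\|_1\geq|G(Z)|$, some cylinder $Z'$ that fixes at most $\log_2N$ coordinates has $|G(Z')|\geq N^{-C\sqrt{\log N}}\|G\|_\infty$.

By Lagrange interpolation, the indicator of $Z'$ is a polynomial of degree less than $h$ in each fixed coordinate. The absolute values of its coefficients sum to at most $N^C$. Hence some $\mu\in\{0,\ldots,h\}^q$ satisfies

$$|\mu|\leq h\log_2N,\qquad |c_\mu|\geq N^{-C\sqrt{\log N}}\|G\|_\infty. \tag{3}$$

*Step 3: reduction to the stated order.* Put

$$\Gamma=(m+1)^h,\qquad \beta=\log\{6(1+\log_2N)\},\qquad A=4h\beta+\log(2\Gamma).$$

On $\{0,\ldots,2h\}^q$ define the concave penalty $\phi(\nu)=\sum_i(A\nu_i-\beta\nu_i^2)$. Raising one entry by 1 increases $\phi$ by at least $\log(2\Gamma)$. Let $\nu$ maximize $|c_\nu|e^{-\phi(\nu)}$. Then $|c_\nu|\geq|c_\mu|e^{-A|\mu|}$. By (3) and $A\leq C\sqrt{\log N}$, this is the required lower bound. It remains to bound the size of $\nu$.

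First, we claim that

$$\sum_i\lfloor\nu_i/(m+1)\rfloor\leq m-1. \tag{4}$$

If not, write $y^\nu=y^\lambda\prod_{r=1}^my_{i_r}^{m+1}$, where the $i_r$ need not be distinct. The polynomial $y^\lambda\prod_{r=1}^m\prod_{a=0}^m(y_{i_r}-a/r)$ vanishes on $Y$. Expanding it expresses $c_\nu$ through moments of proper divisors of $y^\nu$, with coefficients of total absolute value at most $\Gamma$. One of these moments has absolute value at least $|c_\nu|/\Gamma$. Its penalty is smaller by at least $\log(2\Gamma)$, which contradicts maximality. This proves (4), and in particular $\nu_i<h$ for all $i$.

Second, we claim that

$$\prod_i(\nu_i+1)\leq N. \tag{5}$$

If not, there is a set $I$ of at most $1+\log_2N$ coordinates with $\prod_{i\in I}(\nu_i+1)>N$. Consider the matrix

$$H_{\lambda\lambda'}=c_{\nu-\lambda+\lambda'}=\sum_{y\in Y}G(y)\,y^{\nu-\lambda}\,y^{\lambda'},$$

indexed by the multi-indices $\lambda,\lambda'\leq\nu$ supported on $I$. It has more than $N$ rows and rank at most $N$. Put $u_i=A-2\beta\nu_i$. Each index $\nu-\lambda+\lambda'$ lies in $\{0,\ldots,2h\}^q$, so maximality gives

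$$\big|e^{\langle u,\lambda\rangle}H_{\lambda\lambda'}e^{-\langle u,\lambda'\rangle}/c_\nu\big|\leq e^{-\beta\|\lambda-\lambda'\|_2^2}.$$

The rescaled matrix has unit diagonal. Its off-diagonal absolute row sums are at most

$$\Big(\sum_{l\in\mathbb Z}e^{-\beta l^2}\Big)^{|I|}-1\leq(1+4e^{-\beta})^{|I|}-1\leq e^{2/3}-1<1 .$$

It is therefore non-singular, a contradiction.

By (5), $\nu$ has at most $\log_2N$ non-zero entries. Let $\bar\nu_i$ be the remainder of $\nu_i$ modulo $m+1$. Concavity of the logarithm gives $\bar\nu_i\leq m\log_{m+1}(\bar\nu_i+1)$. Thus (4) and (5) yield $|\nu|\leq(m+1)(m-1)+m\log_{m+1}N$. $\square$

The second lemma separates proportional themes and inverts the Bernoulli cumulants, using only a short run of high orders. It uses annihilating polynomials, as in the power sum method of Turán (1984).

*Lemma 2.* Suppose that $x,x'\in(\{0\}\cup[\eta,1-\eta])^m$, or that $m=1$ and $x,x'\in[0,1-\eta]$. Put $\Delta_j=\sum_{r=1}^mr^j\{b_j(x_r)-b_j(x_r')\}$. For all integers $J\geq J_0(m,\eta)$,

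$$\max_{J\leq j\leq J+C\sqrt{J\log J}}|\Delta_j|\geq e^{-CJ}\|x-x'\|_\infty .$$

*Proof.* Assume $x\neq x'$. For $x_r>0$, let $u_r=\log\{(1-x_r)/x_r\}$ and

$$z_{rl}=\frac r{u_r+(2l+1)\pi\mathrm i},\qquad l\in\mathbb Z .$$

Set $z_{rl}=0$ if $x_r=0$, and define $z_{rl}'$ likewise. The second derivative of the Bernoulli cumulant generating function is

$$\frac1{4\cosh^2\{(t-u_r)/2\}}=-\sum_l\{u_r+(2l+1)\pi\mathrm i-t\}^{-2}.$$

Consequently $\Delta_j=-(j-1)!\sum_{r,l}\{z_{rl}^j-(z_{rl}')^j\}$ for $j\geq2$. For a polynomial $Q$, let $\|Q\|_1$ be the sum of the absolute values of its coefficients, and put $\Phi(z)=z^JQ(z)$. Then

$$\Big|\sum_{r,l}\{\Phi(z_{rl})-\Phi(z_{rl}')\}\Big|\leq\frac{\|Q\|_1}{(J-1)!}\ \max_{J\leq j\leq J+\deg Q}|\Delta_j|. \tag{6}$$

*Case 1: all non-zero entries are at least $\eta$.* Let $\delta_r=|x_r-x_r'|$. There is a constant $B\geq2$ such that

$$|z_{rl}|,|z_{rl}'|\leq\frac B{1+|l|},\qquad |z_{rl}-z_{rl}'|\leq\frac{B\delta_r}{1+|l|},\qquad |z_{r0}-z_{r0}'|\geq\frac{\delta_r}B,$$

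and such that every non-zero $z_{r0}$ or $z_{r0}'$ has modulus at least $1/B$.

Choose $r_*$ to maximize $B^{3Jr}\delta_r$. By symmetry we may assume $x_{r_*}>0$. Write $z_*=z_{r_*0}$, $\delta_*=\delta_{r_*}$ and $l_0=\lceil B^{3m+3}\rceil$. Let $Q$ be the monic polynomial whose list of roots consists of all $z_{rl}$ and $z_{rl}'$ with $r\leq r_*$ and $|l|\leq l_0$, except for the entry $z_*$. Both $\deg Q$ and $\|Q\|_1$ are at most $C$.

Apart from $z'_{r_*0}$, each root is either zero or has a reciprocal with imaginary part $(2l+1)\pi/r\neq\pi/r_*$. These imaginary parts differ from $\pi/r_*$ by at least $\pi/m^2$, so all such roots are at distance at least $c$ from $z_*$. The term $(r_*,0)$ in (6) therefore has modulus at least $cB^{-J}\delta_*$.

The other terms with $r\leq r_*$ and $|l|\leq l_0$ vanish. Bounding the derivative of $\Phi$ shows that each remaining term has modulus at most $CJ\delta_r\{B/(1+|l|)\}^J$. We have $\delta_r\leq B^{-3J}\delta_*$ for $r>r_*$, and $\delta_r\leq B^{3Jm}\delta_*$ for all $r$. By the choice of $l_0$, the remaining terms total at most $CJB^{-2J}\delta_*$. Thus the term $(r_*,0)$ dominates for large $J$. The claim follows from (6) and $\delta_*\geq B^{-3Jm}\|x-x'\|_\infty$.

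In the other two cases $m=1$. We drop the subscript $r$, assume $x>x'$, and put $U=\sqrt{J\log J}$.

*Case 2: $u\leq U$.* Use the same construction with $l_0=\lceil U\rceil$, so that $\deg Q=4l_0+1$ and $\|Q\|_1=e^{o(J)}$. For large $J$ we have $|z_0|\geq1/(2U)$. Each root other than $z_0'$ is zero or has a reciprocal at distance at least $2\pi$ from $1/z_0$. It is therefore at distance at least $|z_0|^2$ from $z_0$. Hence the term $l=0$ has modulus at least

$$(2U)^{-J-8l_0}|z_0-z_0'|=e^{-o(J)}(2U)^{-J}|z_0-z_0'| .$$

For $|l|>l_0$, we have $|z_l|,|z_l'|\leq1/(4|l|)$ and $|z_l-z_l'|\leq|z_0-z_0'|$. These terms total at most $e^{o(J)}(4U)^{-J}|z_0-z_0'|$, which is negligible.

Also $|z_0-z_0'|\geq c(x-x')/U^2$. This is immediate if $x'=0$, and otherwise follows from $u'-u\geq x-x'$. Now (6) gives

$$\max_j|\Delta_j|\geq(J-1)!\,e^{-o(J)}(2U)^{-J}(x-x')\geq x-x' .$$

*Case 3: $u>U$.* The odds satisfy $\xi'<\xi<e^{-U}$, and $b_j(x)=\sum_{l\geq1}(-1)^{l-1}l^{j-1}\xi^l$. Take $L=\lceil4U\rceil$ and $Q(t)=\prod_{l=2}^L(t-l)=\sum_iq_it^i$. Then

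$$\sum_iq_i\Delta_{J+i}=Q(1)(\xi-\xi')+\sum_{l>L}(-1)^{l-1}l^{J-1}Q(l)\{\xi^l-(\xi')^l\}.$$

The $l$th term of the last sum has modulus at most $l^{J+L}e^{-U(l-1)}(\xi-\xi')$. For large $J$ and $l>L$, we have $l^{J+L}\leq l^{2J}\leq e^{Ul/2}$. The sum therefore has modulus at most $(\xi-\xi')/2$. The claim follows because $|Q(1)|\geq1$, $\xi-\xi'\geq x-x'$ and $\|Q\|_1\leq(L+1)!=e^{o(J)}$. $\square$

We now prove theorem 2. Assume $\boldsymbol\theta\neq\boldsymbol\theta'$, choose a theme that attains $\|\boldsymbol\theta-\boldsymbol\theta'\|_\infty$, and relabel the items so that it contains item 1. Write each theme of $\mathcal D\cup\mathcal D'$ that contains item 1 as $(r,ry)$, with $1\leq r\leq m$. The resulting set $Y$ of vectors $y$ satisfies the assumption of lemma 1 with $N=2d$. Define

$$G_j(y)=\sum_{r=1}^mr^j\{b_j(\theta_{(r,ry)})-b_j(\theta'_{(r,ry)})\},$$

where absent themes have probability 0. For $|\nu|<j$, equation (1) gives

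$$\sum_yG_j(y)y^\nu=\kappa_{(j-|\nu|,\nu)}(\boldsymbol\theta)-\kappa_{(j-|\nu|,\nu)}(\boldsymbol\theta'). \tag{7}$$

Take $J=\lfloor m\log_{m+1}(2d)\rfloor+m^2\leq k+C$, and let $K$ be the largest order in the range of lemma 2. Then $K\leq k+C\omega$. Lemma 2 supplies $j\in[J,K]$ with $\|G_j\|_\infty\geq d^{-C}\|\boldsymbol\theta-\boldsymbol\theta'\|_\infty$. Lemma 1 then supplies a $\nu$, with $|\nu|<J$ and at most $s-1$ non-zero entries, for which (7) has modulus at least $d^{-C\omega}\|\boldsymbol\theta-\boldsymbol\theta'\|_\infty$. The index $(j-|\nu|,\nu)$ belongs to $\mathcal N_K$. $\square$

### A.3. Proof of theorem 3

Let $Z=X-E(X)$ and $\sigma=m\sqrt{Kd}$. This shift does not change $\hat\kappa_\nu-\kappa_\nu$. Each $Z_i$ is a sum of at most $d$ independent centred variables, each with range at most $m$. Integrating Hoeffding's inequality gives $E(Z_i^{2K})\leq2\,K!\,(dm^2/2)^K\leq\sigma^{2K}$. By Hölder's inequality and $|Z_i|\leq md$,

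$$E\{(Z^\nu)^2\}\leq\sigma^{2|\nu|},\qquad |Z^\nu|\leq\sigma^{|\nu|}d^{K/2}\qquad(\nu\in\mathcal N_K).$$

Since $|\mathcal N_K|\leq\{p(K+1)\}^s$, we have $\ell:=\log(2|\mathcal N_K|/\gamma)\leq d\log(p/\gamma)$. The assumed sample size ensures that $n\geq d^K\ell$ and $\zeta:=3\sqrt{\ell/n}\leq1$. By Bernstein's inequality and a union bound, with probability at least $1-\gamma$ the sample mean of $Z^\nu$ is within $\zeta\sigma^{|\nu|}$ of its expectation for every $\nu\in\mathcal N_K$.

A cumulant of order $j$ is a sum over partitions of $\{1,\ldots,j\}$ of products of moments, with coefficients of total absolute value at most $j^j$. On the event above, each product has error at most $\{(1+\zeta)^j-1\}\sigma^j\leq2^j\zeta\sigma^j$. Therefore

$$\max_{\nu\in\mathcal N_K}|\hat\kappa_\nu-\kappa_\nu(\boldsymbol\theta)|\leq(2K\sigma)^K\zeta\leq d^{\,k/2+C\omega}\sqrt{\log(p/\gamma)/n}.$$

By the definition of $\hat{\boldsymbol\theta}$, its cumulants differ from those of $\boldsymbol\theta$ by at most twice this amount. Theorem 2 gives the error bound, on $\Theta$ or on $\Theta^+$. Finally, two members of $\Theta$ with different supports are at sup-norm distance at least $\eta$. $\square$

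### A.4. Proof of theorem 4

We use moment matching, as for Gaussian mixtures (Wu and Yang, 2020), with a Krawtchouk expansion (Roos, 2000) in place of the Hermite expansion. Throughout, $d$ is large.

*One block.* Let $a=\lfloor\log_{m+1}(d/2)\rfloor$ and $V=\{0,\ldots,m\}^a\setminus\{0\}$. Then $|V|\leq d/2$ and $k-C\leq ma\leq k$. A block has $a$ core items, on which each $x\in V$ is a theme with probability $\vartheta_x$, possibly 0. Each core item $i$ also has $M=\lfloor d/2\rfloor$ auxiliary items of its own. For each such item $j$, we include the themes $\{j\}$ and $\{i,j\}$, each with probability $1/2$. Every item occurs in at most $d$ themes.

Let $P$ and $P'$ be the distributions of a block under $\vartheta$ and $\vartheta'$. Put

$$\delta=\|\vartheta-\vartheta'\|_\infty,\qquad T(P,P')=\sum\frac{(P-P')^2}{P+P'} .$$

Let $F(z)=\prod_{x\in V}\{1+\vartheta_x(z^x-1)\}$, define $F'$ in the same way from $\vartheta'$, and set

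$$\Psi(v)=F'(z)/F(z)-1,\qquad z_i=\frac{1-v_i}{1+v_i}=e^{t_i},\qquad \rho=\frac1{30k(m+1)^3}.$$

On the complex polydisc $\|v\|_\infty\leq(m+1)^3\rho$ we have $|t_i|\leq3|v_i|$, and so $|\langle t,x\rangle|\leq1/10$ for $x\in V$. In particular, $\Psi$ is holomorphic there.

*Lemma 3.* Suppose that $\delta=1/2$, or that all entries of $\vartheta$ and $\vartheta'$ lie in $[1/4,3/4]$. Let $k_0$ be an integer in $[1,k]$. On $\|v\|_\infty\leq\rho$, suppose that $|\Psi|\leq\delta d$, and that the Taylor coefficients of $\Psi$ of degree less than $k_0$ agree with those of a holomorphic function bounded by $B$. Then

$$T(P,P')\leq B^2+\delta^2d^{-k_0+C\omega}.$$

*Proof.* The auxiliary counts have the same distribution in both models. Hence $T(P,P')$ is the expectation of the same quantity for the conditional distributions given these counts.

If auxiliary item $j$ has count 0 or 2, the indicator of $\{i,j\}$ is known. If it has count 1, the indicator is a fair coin. After a known shift, the conditional distributions $\mu,\mu'$ of the core counts thus have generating functions $F\Pi$ and $F'\Pi$, where

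$$\Pi(z)=\prod_i\{(1+z_i)/2\}^{M_i},\qquad M_i\sim\text{Binomial}(M,1/2).$$

Moreover,

$$|\mu-\mu'|\leq\delta d\,(\mu+\mu'). \tag{8}$$

This is trivial if $\delta=1/2$. Otherwise it holds because the likelihood ratio of the core indicators lies in $[e^{-2\delta d},e^{2\delta d}]$. By (8), the event $\min_iM_i<d/8$ contributes at most $2(\delta d)^2ae^{-cd}$ to $T(P,P')$. We may therefore assume that every $M_i\geq d/8$.

Write $\Psi=\sum_\nu\psi_\nu v^\nu$, where the coefficients are real and $\psi_0=0$. Let $\Psi_D$ be its truncation at total degree $D=\lfloor\sqrt d\rfloor$. Decompose $\mu'-\mu=R_1+R_2$, where $R_1$ has the polynomial generating function $F\Pi\Psi_D$.

We first bound $R_1$. Replace each fair coin by a sign, equal to $-1$ if the coin contributes an item and $+1$ otherwise. Let $\chi_\nu$ be the average of all products that use $\nu_i$ distinct signs from the $i$th group, for every $i$. These variables are orthogonal, and

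$$E(\chi_\nu^2)=\prod_i\binom{M_i}{\nu_i}^{-1}\leq(8|\nu|/d)^{|\nu|}.$$

Let $X^\circ$ denote the shifted core counts under $\vartheta$. Then $E(\chi_\nu z^{X^\circ})=F\Pi v^\nu$. With $\chi=\sum_{|\nu|\leq D}\psi_\nu\chi_\nu$, it follows that $R_1(y)=\mu(y)E(\chi\mid X^\circ=y)$. By Jensen's inequality,

$$\sum\frac{R_1^2}{\mu+\mu'}\leq E(\chi^2)\leq\sum_{j=1}^D\Big(\frac{8j}{d\rho^2}\Big)^j\sum_{|\nu|=j}\psi_\nu^2\rho^{2j}.$$

The factors $\{8j/(d\rho^2)\}^j$ are at most 1 and decrease for $j\leq D$. Apply Parseval's identity on the torus of radius $\rho$, separately for $j<k_0$ and $j\geq k_0$. This gives

$$\sum\frac{R_1^2}{\mu+\mu'}\leq B^2+(\delta d)^2\Big(\frac{8k_0}{d\rho^2}\Big)^{k_0}\leq B^2+\delta^2d^{-k_0+C\omega}. \tag{9}$$

We next bound the generating function $\hat R_2=\Pi(F'-F-F\Psi_D)$ on the unit torus $|z_i|=1$. There $|F|\leq1$, $|F'-F|\leq\delta d$ and $|(1+z_i)/2|=(1+|v_i|^2)^{-1/2}$. Put $\tau=\|v\|_\infty$. By Cauchy's estimate, the homogeneous part of $\Psi$ of degree $j$ has modulus at most $\delta d(\tau/\rho)^j$. If $\tau\leq\rho/2$, then $|\hat R_2|\leq|\Psi-\Psi_D|\leq\delta d\,2^{-D}$. If $\tau>\rho/2$, then

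$$|\hat R_2|\leq2\delta d\,D\rho^{-D}(1+\tau^2)^{D/2-d/16}\leq\delta d\,2^{-D},$$

because $d\rho^2\geq cd/\log^2d$, whereas $D\log(2/\rho)\leq C\sqrt d\log\log d$. Points with some $z_i=-1$ are covered by continuity.

Every coefficient of $\hat R_2$ obeys the same bound, and $\hat R_2$ has degree at most $md$ in each variable. Hence

$$\|R_2\|_1\leq(md+1)^a\,\delta d\,2^{-D}\leq\delta e^{-\sqrt d/2}. \tag{10}$$

Finally, $T(\mu,\mu')=\sum(R_1+R_2)(\mu'-\mu)/(\mu+\mu')$. Use $2R_1(\mu'-\mu)\leq R_1^2+(\mu'-\mu)^2$ for the first part and (8) for the second. We obtain

$$T(\mu,\mu')\leq\sum\frac{R_1^2}{\mu+\mu'}+2\delta d\,\|R_2\|_1 .$$

The lemma follows from (9) and (10). $\square$

*First construction.* Suppose that distinct sets $E,E'\subseteq V$ satisfy

$$\sum_{x\in E}x^\nu=\sum_{x\in E'}x^\nu\qquad(1\leq|\nu|<k_0), \tag{11}$$

where $k/3\leq k_0\leq k$. Take $0<\delta\leq1/4$ or $\delta=1/2$. Set $\vartheta_x=1/2$ on $E$ and $\vartheta_x=1/2-\delta$ elsewhere, and define $\vartheta'$ from $E'$ in the same way. When $\delta=1/2$, the two dictionaries have different themes.

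On the polydisc of radius $(m+1)^3\rho$,

$$\log(1+\Psi)=\sum_{x\in E'}g(\langle t,x\rangle)-\sum_{x\in E}g(\langle t,x\rangle),\qquad g(w)=\log\frac{1+(e^w-1)/2}{1+(1/2-\delta)(e^w-1)} .$$

We have $g(0)=0$, and $|g(w)|\leq\delta$ for $|w|\leq1/10$. Thus this logarithm is bounded by $\delta d$, and by (11) it has no terms of degree less than $k_0$. On the polydisc of radius $\rho$, the Schwarz lemma bounds it by $\delta d(m+1)^{-3k_0}\leq\delta$. So $|\Psi|\leq2\delta$ there, and lemma 3 with $B=0$ gives

$$T(P,P')\leq\delta^2d^{-k_0+C\omega}. \tag{12}$$

For $m=1$, the even and odd vectors in $V$ satisfy (11) with $k_0=a\geq k-C$.

For general $m$, we use the pigeonhole argument from the Prouhet–Tarry–Escott problem (Borwein and Ingalls, 1994). Take $k_0=\lfloor ma/2-m\sqrt{a\log a}\rfloor\geq k/2-C\omega$. On the grid, every monomial is a linear combination of monomials of no greater degree whose exponents are all at most $m$. By Hoeffding's inequality, at most $(m+1)^a/a^2$ of these have degree less than $k_0$. The sum of each over a subset of $V$ is an integer in $[0,e^{Ca}]$. There are therefore at most $\exp\{C(m+1)^a/a\}<2^{|V|}$ possible lists of sums, and two distinct subsets satisfy (11).

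*Second construction.* Let $0<\delta\leq3d^{-k}$. Set $\vartheta_x=1/2$ and $\vartheta_x'=1/2+\delta f(x)$, where

$$f(x)=\prod_{i=1}^a\Big\{(-1)^{x_i}\binom m{x_i}\Big/\binom m{\lfloor m/2\rfloor}\Big\}.$$

Then $\max_V|f|=1$. Since $f$ is a product of $m$th differences, $\sum_{x\in V}f(x)x^\nu=0$ for $1\leq|\nu|<ma$. Here

$$\Psi=\prod_{x\in V}\{1+2\delta f(x)\tanh(\langle t,x\rangle/2)\}-1,$$

and $|\Psi|\leq\delta d$ on the polydisc. The part that is linear in $\delta$ has no terms of degree less than $ma$, and the rest is bounded by $(\delta d)^2$. Apply lemma 3 with $k_0=ma$ and $B=(\delta d)^2$. As $B^2\leq\delta^2d^{-k}$, we obtain

$$T(P,P')\leq\delta^2d^{-k+C\omega}. \tag{13}$$

*Many blocks.* A block has $a(M+1)\leq\sqrt p/2$ items, so there is room for at least $\sqrt p$ disjoint blocks. Any remaining items are left unused. Choose $\vartheta$ or $\vartheta'$ uniformly and independently for each block. Every resulting dictionary belongs to $\Theta$.

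Let $\bar T\leq1$ denote the bound in (12) or (13). The Hellinger affinity of $P$ and $P'$ is at least $1-\bar T/2$. By Le Cam's inequality, the Bayes error for one block from $n$ baskets is at least

$$\tfrac14(1-\bar T/2)^{2n}\geq\tfrac14e^{-2n\bar T}.$$

The posterior factorizes over the blocks. If $n\leq(\log p)/(8\bar T)$, any rule therefore identifies all the choices with average probability at most

$$(1-\tfrac14p^{-1/4})^{\sqrt p}\leq\exp(-p^{1/4}/4)<2/3 .$$

For part (a), take $\delta=3\varepsilon$, so that an estimate with error at most $\varepsilon$ identifies every choice. Use (12) if $m=1$ and (13) if $m\geq2$. For part (b), use (12) with $\delta=1/2$, in which case the dictionary itself identifies every choice. $\square$
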